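# Universality of Fusion-Block Networks from Euler's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for atomic systems must respect rotations and relabelings of the atoms. Li, Pengmei, Zheng, Thiede, Liu and Kondor showed that networks of fusion blocks, which combine Clebsch–Gordan products with sums over neighbors, compute every $\mathrm{SU}(2)\times S_n$-equivariant polynomial. We give a short proof by one induction on the degree. A transposition and Euler's identity express the target through two equivariant polynomials of lower degree, and two layers reassemble it. The argument needs no generating theorem from invariant theory, no spin recoupling and no symmetrization. It gives an explicit network with $2d$ layers for a target of degree $d$. Universal approximation of continuous equivariant maps follows in the usual way.

## Introduction

Equivariant architectures such as Cormorant [1] and MACE [2] store features of definite spin on each atom, multiply them by Clebsch–Gordan (CG) products, and add them over neighbors. Li et al. [3] organized these operations into *fusion blocks*. Their main theorem (Theorem 2.6 in the supplement of [3]) states that a network of such blocks can build any $\mathrm{SU}(2)\times S_n$-equivariant polynomial from $V_j^{\oplus n}$ to $V_{j'}^{\oplus n}$. Their proof expands the target by Gordan's theorem, brings the resulting diagrams to a standard form by recoupling, and symmetrizes over the neighbors. It must then compare sums over distinct neighbors with the unrestricted sums that a network produces.

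A second route is due to Dym and Maron [4], who treat related architectures and include translations. They start from the description of permutation-equivariant polynomials by Segol and Lipman [5], which rests on the theorem that power sums generate the multisymmetric polynomials. They then impose rotation equivariance by averaging and show that the network produces the spanning tensors. Completeness arguments for the atomic cluster expansion and MACE likewise construct a spanning family and then symmetrize it [6, 7], as does the recent quantitative treatment in [8]. Universality of tensor products without the permutation symmetry appears in [9, 10].

In this paper we work backward from the target, so that no spanning family is needed. We show directly that every equivariant polynomial $F=(F_1,\dots,F_n)$ has the form

$$
F_i(\psi)=c+A_i(\psi)\,\psi_i+\sum_{k=1}^n B_k(\psi)\,\psi_k, \tag{1}
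$$

where $A$ and $B$ are matrix-valued equivariant polynomials of lower degree. This is an equivariant form of Horner's rule, and repeating it proves the theorem.

Several ingredients have precedents. The closest is the minimal tensor layer of [4], which has the same two nonconstant terms as (1) and is used there in the forward direction to generate a spanning family. In degree one, (1) is the linear layer of Deep Sets [11]. Building covariants one degree at a time by coupling with the input goes back to Gordan (see [12]), and obtaining equivariant maps by differentiation is also classical (see [13]). Our contribution is the direct derivation of (1), which treats both symmetries at once.

## Background

### Equivariant polynomials

Let $G$ be $\mathrm{SU}(2)$ acting on complex spaces, or $\mathrm{SO}(3)$ acting on real spaces. All representations are finite-dimensional. Fix $n\ge1$ and an input representation $V$, not necessarily irreducible. On tuples $\psi=(\psi_1,\dots,\psi_n)$, elements $g\in G$ and $\sigma\in S_n$ act by

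$$
(g\psi)_i=g\psi_i,\qquad (\sigma\psi)_{\sigma(i)}=\psi_i .
$$

For a representation $W$, let $\mathcal P_d(W)$ be the space of polynomial maps $F:V^{\oplus n}\to W^{\oplus n}$ of degree at most $d$ that commute with both actions.

The space $\operatorname{Hom}(V,W)$ of *all* linear maps is a representation under $g\cdot T=gTg^{-1}$. For this action, evaluation $(T,v)\mapsto Tv$ is an equivariant bilinear map.

### Clebsch–Gordan products

We use only the standard facts that define the architecture [14]. Every representation is a direct sum of irreducible representations $V_j$, labeled by their spin. Every equivariant bilinear map $V_a\times V_b\to V_c$ is a multiple of the CG product $C^{(a,b,c)}$, taken to be zero when the spins cannot couple. Splitting each space into irreducible components therefore gives:

**(CG)** *Each component of an equivariant bilinear map $U\times U'\to W$ is a linear combination of CG products of the components of its two arguments.*

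## Methods

The idea behind (1) is that a term of $F_i$ which does not involve $\psi_i$ is the same for every atom that it does not involve. These terms can therefore be collected into one symmetric polynomial $H$, and every term of $F_i-H$ involves $\psi_i$. Euler's identity in the variable $\psi_i$ writes $F_i-H$ as $A_i\psi_i$. Euler's identity in all the variables writes $H$ as $c+\sum_kB_k\psi_k$.

The new targets $A$ and $B$ take values in $\operatorname{Hom}(V,W)$, so the induction runs over all output representations together.

> **Algorithm 1: From a polynomial to a network**
>
> **Input:** $F\in\mathcal P_d(W)$. **Output:** a network with $2d$ layers computing $F$.
>
> 1. If $d=0$, return the constant.
> 2. Compute $c$, $A$ and $B$ by Eq. (5) of the supplementary material (SM).
> 3. Build networks for $A$ and $B$ recursively and run them side by side.
> 4. Add a layer that forms $A_i\psi_i$ and $B_i\psi_i$ on each atom.
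> 5. Add a layer that forms the sum (1).

## Results

Every $F\in\mathcal P_d(W)$ is computed exactly by a fusion-block network with $2d$ layers (Theorem 2.2 in the SM). The case $V=V_j$, $W=V_{j'}$ is the main theorem of [3], for all integer and half-integer spins and every $n$.

The SM also recovers the two accompanying conclusions of [3]. The computation can be arranged so that each neighbor sends only functions of its own input (Corollary 2.3), and continuous equivariant maps can be approximated uniformly on compact sets (Corollary 2.4). Table 1 compares the proofs of the polynomial statement.

| Proof | Permutations | Rotations |
|---|---|---|
| Li et al. [3] | Reduction to $S_{n-1}$, symmetrization, correction for repeated indices | Gordan's theorem, recoupling |
| Dym and Maron [4], using [5] | Reduction to $S_{n-1}$, generation by power sums | Haar averaging of linear readouts |
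| This paper | One transposition, Euler's identity | Chain rule |

**Table 1.** Tools used in addition to the standard facts on irreducible representations and CG products.

## Discussion

The proof of (1) uses only the linearity of the action of $G$. The theorem therefore holds for $\mathrm O(3)$ once channels carry parity labels, and for any other group if the layers may use its equivariant bilinear maps. The depth and the list of channels in our construction depend on $V$, $W$ and $d$, but not on $n$. As in [3], the widths and intermediate spins are allowed to grow with the degree. Algorithm 1 uses exponentially many channels in $d$, and we make no claim that it is efficient.

## References

1. B. Anderson, T.-S. Hy and R. Kondor. Cormorant: Covariant molecular neural networks. *NeurIPS* (2019).
2. I. Batatia, D. P. Kovács, G. N. C. Simm, C. Ortner and G. Csányi. MACE: Higher order equivariant message passing neural networks for fast and accurate force fields. *NeurIPS* (2022).
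3. Z. Li, Z. Pengmei, H. Zheng, E. Thiede, J. Liu and R. Kondor. Unifying O(3) equivariant neural networks design with tensor-network formalism. arXiv:2211.07482.
4. N. Dym and H. Maron. On the universality of rotation equivariant point cloud networks. *ICLR* (2021). arXiv:2010.02449.
5. N. Segol and Y. Lipman. On universal equivariant set networks. *ICLR* (2020). arXiv:1910.02421.
6. G. Dusson et al. Atomic cluster expansion: Completeness, efficiency and stability. *J. Comput. Phys.* **454**, 110946 (2022).
7. I. Batatia, M. Geiger, J. Munoz, T. Smidt, L. Silberman and C. Ortner. A general framework for equivariant neural networks on reductive Lie groups. arXiv:2306.00091.
8. S. Hordan, H. Derksen, M. Petrache and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
9. A. Bogatskiy et al. Lorentz group equivariant neural network for particle physics. *ICML* (2020). arXiv:2006.04780.
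10. T. Li et al. DPA4: Pushing the accuracy-cost frontier of interatomic potentials with EMFA SO(2) convolution. arXiv:2606.02419, Section S-1.8.
11. M. Zaheer et al. Deep sets. *NeurIPS* (2017).
12. J. H. Grace and A. Young. *The Algebra of Invariants*. Cambridge University Press (1903).
13. B. Blum-Smith and S. Villar. Machine learning and invariant theory. arXiv:2209.14991.
14. T. Bröcker and T. tom Dieck. *Representations of Compact Lie Groups*, Chapter II. Springer (1985).
15. D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.* **55**, 407–474 (2022).

# Supplementary Material

## 1 Overview of Fusion-Block Networks

A fusion diagram is a composition of CG products. A fusion block feeds chosen channels to the legs of such diagrams, aggregates, and mixes the outputs linearly. We need only diagrams with a single vertex. As in [3], the $n$ atoms form a fully connected neighborhood, which may be the whole system.

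**Definition 1.1.** In a *fusion-block network*, each atom $i$ holds a finite list of *channels*, each a vector of definite spin. The initial channels are linear combinations, within each spin, of the scalar $1$ and the irreducible components of $\psi_i$. From any existing channels $u,v$ and CG products $C$, a *layer* forms

$$
u_i,\qquad C(u_i,v_i),\qquad \sum_{k\ne i}C(u_i,v_k). \tag{2}
$$

Its new channels are linear combinations of these features within each spin. All atoms use the same weights. The network *computes* $F$ if its designated output channels on atom $i$ are the irreducible components of $F_i(\psi)$.

These are the operations used in the proof in [3]: keeping a channel, self-coupling, and aggregated center–neighbor coupling. The scalar $1$ is the self-coupling of degree zero. Each operation is equivariant, so every network computes an equivariant polynomial. Networks of equal depth can be run side by side by concatenating their channels, and we always keep $1$ and $\psi_i$ available.

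## 2 Proof of Universality

### 2.1 Lowering the Degree

**Lemma 2.1.** *Let $d\ge1$ and $F\in\mathcal P_d(W)$. Then (1) holds for some $G$-fixed vector $c\in W$ and some $A,B\in\mathcal P_{d-1}(\operatorname{Hom}(V,W))$.*

*Proof.* For $\alpha\in\mathbb Z_{\ge0}^n$, let $F_i^\alpha$ be the part of $F_i$ that is homogeneous of degree $\alpha_k$ in $\psi_k$ for every $k$, and put $|\alpha|=\sum_k\alpha_k$. The action of $G$ preserves these multidegrees and that of $S_n$ permutes their entries. Hence

$$
F_i^\alpha(g\psi)=gF_i^\alpha(\psi),\qquad F_{\sigma(i)}^{\sigma\alpha}(\sigma\psi)=F_i^\alpha(\psi). \tag{3}
$$

Suppose that $\alpha_i=\alpha_k=0$. The transposition $(i\;k)$ fixes $\alpha$ and moves only variables on which $F_k^\alpha$ does not depend, so (3) gives $F_k^\alpha=F_i^\alpha$. We may therefore define $H^\alpha=F_i^\alpha$ using any $i$ with $\alpha_i=0$. If there is no such $i$, put $H^\alpha=0$. Then $H^\alpha$ satisfies (3) with the subscripts removed. Since $F_i^\alpha-H^\alpha$ vanishes when $\alpha_i=0$,

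$$
F_i=H^0+\sum_{\alpha:\,\alpha_i>0}\big(F_i^\alpha-H^\alpha\big)+\sum_{\alpha\ne0}H^\alpha. \tag{4}
$$

For a $W$-valued polynomial $p$, let $D_kp(\psi)\in\operatorname{Hom}(V,W)$ be its derivative with respect to $\psi_k$. If $p$ has multidegree $\alpha$, Euler's identity reads $(D_kp)\,\psi_k=\alpha_k\,p$, as one checks on monomials. Thus (4) is exactly (1), with

$$
c=H^0,\qquad A_i=\sum_{\alpha:\,\alpha_i>0}\frac{D_i\big(F_i^\alpha-H^\alpha\big)}{\alpha_i},\qquad B_k=\sum_{\alpha\ne0}\frac{D_kH^\alpha}{|\alpha|}. \tag{5}
$$

The constant $c$ is $G$-fixed by (3), and $A$ and $B$ have degree at most $d-1$. Differentiating (3) and its analogue for $H^\alpha$ with respect to $\psi_i$, and summing with the weights in (5), gives

$$
A_i(g\psi)\,g=g\,A_i(\psi),\qquad A_{\sigma(i)}(\sigma\psi)=A_i(\psi),
$$

and the same identities for $B$. Here the weights match because $(\sigma\alpha)_{\sigma(i)}=\alpha_i$ and $|\sigma\alpha|=|\alpha|$. So $A$ and $B$ are equivariant. ∎

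### 2.2 Building Equivariant Polynomials

**Theorem 2.2.** *For every representation $W$, every $F\in\mathcal P_d(W)$ is computed by a fusion-block network with $2d$ layers.*

*Proof.* We induct on $d$, for all $W$ together. If $d=0$, all the $F_i$ equal one $G$-fixed vector. Its nonzero components have spin $0$, so they are multiples of the channel $1$.

Let $d\ge1$ and take $c,A,B$ from Lemma 2.1. By induction, $2d-2$ layers compute $A$ and $B$ side by side. Evaluation $\operatorname{Hom}(V,W)\times V\to W$ is equivariant and bilinear, so by (CG) one layer of self-couplings computes $a_i=A_i\psi_i$ and $b_i=B_i\psi_i$. One more layer computes

$$
F_i=c+a_i+b_i+\sum_{k\ne i}b_k,
$$

where the last term is the third operation in (2) with $u=1$. ∎

**Example.** Take $V=\mathbb R^3$, $n\ge3$, and let $F_i$ be the sum of $\psi_k\cdot\psi_l$ over all pairs $k<l$ not containing $i$. This is a sum over distinct neighbors, the case that needs a separate argument in [3]. Here $\sum_\alpha H^\alpha=\sum_{k<l}\psi_k\cdot\psi_l$. With $s_i=\sum_{k\ne i}\psi_k$, formula (5) gives $A_i=-s_i^{\mathsf T}$ and $B_k=\tfrac12s_k^{\mathsf T}$, so

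$$
F_i=-\,s_i\cdot\psi_i+\tfrac12\sum_{k}s_k\cdot\psi_k .
$$

### 2.3 Local Messages and Continuous Maps

In the construction of [3], a neighbor sends only functions of its own input. This matters when the neighborhood lies inside a larger graph, since the output then depends only on the center and its neighbors. Unrolling (1) gives the same property.

**Corollary 2.3.** *Every $F\in\mathcal P_d(W)$ is also computed by a network with at most one aggregating layer, in which the message from atom $k$ depends only on $\psi_k$.*

*Proof.* Put $M_r=\sum_k\psi_k^{\otimes r}$. We claim that $F_i$ is a finite sum of terms

$$
L\big(\psi_i^{\otimes r},M_{r_1},\dots,M_{r_s}\big),\qquad r,s\ge0,
$$

with $L$ equivariant, multilinear and independent of $i$. This is clear for $d=0$. If such a term takes values in $\operatorname{Hom}(V,W)$, applying it to $\psi_i$ gives $L'(\psi_i^{\otimes(r+1)},M_{r_1},\dots,M_{r_s})$, where $L'(t\otimes v,\dots)=L(t,\dots)v$. Summing this over $i$ gives $L'(M_{r+1},M_{r_1},\dots,M_{r_s})$. Both have the required form, so the claim follows from Lemma 2.1 by induction.

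By (CG), each atom can compute its own tensor powers by self-coupling. One aggregation then delivers all the required $M_r$. Each $L$ is a composition of equivariant bilinear maps, so further self-couplings and linear mixing finish the computation. ∎

The passage to continuous maps is the standard averaging argument [4, 15], which we include for completeness.

**Corollary 2.4.** *Let $G=\mathrm{SO}(3)$. Every continuous $G\times S_n$-equivariant map $f:V^{\oplus n}\to W^{\oplus n}$ is, on each compact set, a uniform limit of fusion-block networks. The same holds for $G=\mathrm{SU}(2)$ if the network receives $(\psi_i,\overline{\psi_i})\in V\oplus\overline V$.*

*Proof.* Put $\Gamma=G\times S_n$ and choose a $\Gamma$-invariant norm on $W^{\oplus n}$. Replacing the compact set $K$ by $\Gamma K$, we may assume that it is invariant. In the real case, the Stone–Weierstrass theorem gives a polynomial $p$ with $\|p-f\|\le\varepsilon$ on $K$. Average it against Haar probability measure:

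$$
F(\psi)=\int_\Gamma\gamma^{-1}p(\gamma\psi)\,d\gamma .
$$

Then $F$ is an equivariant polynomial. Since $f(\psi)=\gamma^{-1}f(\gamma\psi)$ for every $\gamma$, we have $\|F-f\|\le\varepsilon$ on $K$. By Theorem 2.2, a network computes $F$.

In the complex case, Stone–Weierstrass gives an approximant $p(\psi,\overline\psi)$, where $p$ is a polynomial on $(V\oplus\overline V)^{\oplus n}$. The map $\psi\mapsto(\psi,\overline\psi)$ is equivariant, so we average $p$ in the same way and apply Theorem 2.2 with input representation $V\oplus\overline V$. ∎

*Remark.* Cormorant with fusion blocks contains the operations (2): they are its retained channels, its self-couplings, and its fusion term with a spin-$0$ edge leg. Here, as in Algorithm 1 of [3], the legs of a diagram may be fed by different channels. The first assertion of Corollary 2.4 therefore gives Corollary 2.7 of [3].

The conjugate inputs in the second assertion cannot be omitted. A complex polynomial has mean $p(0)$ on each circle $\{e^{\mathrm i\theta}\psi\}$, so such polynomials cannot approximate the invariant $\|\psi\|^2$ uniformly on the unit ball.
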